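\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{^{\top}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\mix}{\operatorname{mix}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\e}{\epsilon}

\title{The Distribution and Risk of the Ridge Regression Estimator\\ in Any Dimension under General Serial Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the bias, variance and prediction risk of ridge regression for a stationary time series with any number of covariates. We assume mixing, moment bounds, and that the error is uncorrelated with the current covariates. No Gaussian, linear or independent-coordinate structure is imposed. Heteroskedasticity, autocorrelation, feedback and a nonlinear conditional mean may all be present at once. The answer is a sandwich formula with an additional bias term, in which the second-moment matrix and the long-run variance are replaced by leverage-adjusted versions. The resulting risk formula has vanishing relative error for nondegenerate designs, from fixed dimension to more covariates than observations. The adjusted long-run variance can be estimated from the ridge residuals. Finally, block cross-validation attains the oracle excess risk, with no prior bound on the signal, whenever that risk exceeds $1/n$ by a power of $n$.
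\end{abstract}

\section{Introduction}

Consider $n$ observations of an outcome $y_i\in\mathbb R$ and covariates $x_i\in\mathbb R^k$ from the stationary linear projection model
\begin{equation}\label{eq:model}
y_i=x_i\T\beta+\e_i,\qquad \E[x_i\e_i]=0 .
\end{equation}
The ridge estimator with penalty $n\lambda$ and reference vector $\beta_0$ is
\begin{equation}\label{eq:ridge}
\wh\beta_\lambda\equiv\Big(\sum_{i=1}^n x_ix_i\T+n\lambda\I\Big)^{-1}\Big(\sum_{i=1}^n x_iy_i+n\lambda\beta_0\Big).
\end{equation}
Put $\theta\equiv\beta-\beta_0$, $\Sigma\equiv\E[x_ix_i\T]$ and $\Omega\equiv\Var(n^{-1/2}\sum_i x_i\e_i)$. For fixed $k$ and $\theta$ of order $n^{-1/2}$, Montiel Olea, Strong, Velez, Xu and Yu (2026) approximate the law of $\wh\beta_\lambda-\beta$ by
\begin{equation}\label{eq:low}
\mathcal N_k\big(-\lambda A^{-1}\theta,\ A^{-1}\Omega A^{-1}/n\big),\qquad A\equiv\Sigma+\lambda\I .
\end{equation}
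They use \eqref{eq:low} to choose $\lambda$, given a bound or a prior on $\theta$. Their paper leaves three questions open. Is there a comparably general formula when $k$ is of the order of $n$? What should be estimated in place of $\Omega$ in that case? And what does cross-validation achieve on such data? We answer these questions under mixing and moment conditions.

The first result (Theorem \ref{thm:dist}) replaces \eqref{eq:low}, for every $k$, by
\begin{equation}\label{eq:high}
\mathcal N_k\big(G(\delta_\lambda-\lambda\theta),\ G\,\Omega_\lambda G/n\big),\qquad G=(\Sigma_\lambda+\lambda\I)^{-1}.
\end{equation}
To obtain the ingredients, take a moderately long stretch $X$ of covariates and weight its observations by the random matrix $(\I+XGX\T/n)^{-1}$. Then $\Sigma_\lambda$ is the weighted second moment, $\delta_\lambda$ is the weighted mean of the score, and $\Omega_\lambda$ is a weighted long-run variance. The weights account for the influence of each observation on its own fitted value and on those of its neighbors. They destroy the orthogonality in \eqref{eq:model}, which is why $\delta_\lambda$ appears.

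The second result (Theorem \ref{thm:risk}) shows that the excess prediction risk implied by \eqref{eq:high} is correct up to a vanishing relative error. This covers both the local regime behind \eqref{eq:low}, where the excess risk is of order $1/n$, and the proportional regime, where it is of order one. Theorem \ref{thm:omega} shows that the usual block variance estimator, computed from ridge residuals, estimates $\Omega_\lambda$ at the accuracy needed for risk calculations.

The remaining results concern the choice of $\lambda$. Let $R^*$ be the excess risk of the best $\lambda$ on a grid. Theorem \ref{thm:cv} shows that block cross-validation is asymptotically as good as that $\lambda$ once $nR^*$ grows like any power of $n$. For isotropic features, Theorem \ref{thm:iso} reduces the risk to a scalar formula.

The main step for handling dependence is a bound on the effect of deleting observations (Lemma \ref{lem:delete}). A leave-one-out argument fails here, because the neighbors of the deleted observation remain in the sample. We show instead that the residual sum of squares in a time window is controlled by that on the boundary of the window, and we iterate over growing windows. This reduces the time series to independent blocks whose internal structure is arbitrary.

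\medskip
{\scshape Related Literature:}
Formula \eqref{eq:low} extends Knight and Fu (2000). For independent observations, exact high-dimensional risk formulas appear in Dobriban and Wager (2018), Hastie et al.\ (2022), Patil and Du (2023), Cheng and Montanari (2024) and Yaakoubi et al.\ (2026). These papers assume that the covariates are linear in independent coordinates or satisfy a concentration inequality.

For dependent observations, Atanasov et al.\ (2024) treat Gaussian designs with separable space--time covariance, and Moniri and Hassani (2024) treat separable linear transformations of an i.i.d.\ array. Lahiry and Tieplova (2026) allow independent Gaussian autoregressive columns with independent errors. Mallory et al.\ (2025) prove Gaussian universality for logistic regression with dependent data whose projections are jointly asymptotically normal. Ziemann et al.\ (2023) give upper bounds for least squares under mixing. Mikusheva and S\o lvsten (2023) discovered that linear feedback makes least squares inconsistent with many regressors, and $\delta_\lambda$ is a general form of that bias. We know of no earlier exact formula for a general mixing process. Section \ref{sec:ex} shows that it cannot be obtained by passing to a Gaussian process with the same autocovariances, or to independent data with the same marginal law.

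For independent observations, matrix equations like ours for $G$ go back to Girko (2001). Scalar leverage weights appear in El Karoui (2018) and Derezi\'nski et al.\ (2021), and Shamir (2022) exhibits a bias of the same kind as $\delta_\lambda$. Louart (2026) proves asymptotic normality about the exact mean for independent data that satisfy a Poincar\'e inequality. Like that paper, we use the method of Chatterjee (2008). Optimality of cross-validated ridge regression with independent data is studied by Li (1986) and Patil et al.\ (2021). Our proofs also borrow the hole-filling device of Widman (1971) and the dyadic decomposition of Bousquet et al.\ (2020).

\medskip
{\scshape Outline:} Section \ref{sec:frame} states the assumptions and Section \ref{sec:main} the results. Section \ref{sec:ex} gives two examples, and Section \ref{sec:conc} closes. All proofs are in the Appendix.

\section{Notation and Framework}\label{sec:frame}

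The process $\{(x_i,\e_i)\}_{i\in\mathbb Z}$ is strictly stationary and satisfies \eqref{eq:model}, with $\Sigma\ne0$ and $\sigma^2\equiv\E[\e_i^2]>0$. Its law, as well as $k$, $\theta$ and $\lambda$, may depend on $n$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_1$ for the trace norm, and $d_W$ for the Wasserstein-1 distance on $\mathbb R$. The absolute regularity coefficient $\mix(\tau)$ is the total variation distance between the joint law of $\{(x_i,\e_i)\}_{i\le0}$ and $\{(x_i,\e_i)\}_{i\ge\tau}$ and the product of their laws.

The following assumption depends on a number $q\ge4$, becomes stronger as $q$ grows, and is maintained throughout.

\begin{assumption}[Moments, mixing and range of the penalty]\label{as:main}\
\begin{enumerate}
\item $\E|a\T x_i|^q\le n\,(a\T\Sigma a)^{q/2}$ for all $a\in\mathbb R^k$, and $\E|\e_i|^q\le n\sigma^q$.
\item $\mix(\lceil n^{1/q}\rceil)\le n^{-q}$.
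\item $n\lambda\ge n^{-1/q}\tr\Sigma$.
\end{enumerate}
\end{assumption}

Part 1 concerns only one-dimensional projections. It does not force $\|x_i\|^2$ to concentrate, so common factors and common stochastic volatility are allowed. Part 2 holds for large $n$ under sufficiently fast polynomial mixing. It also holds if $\mix(\tau)\le n^Ce^{-\tau/C}$, a bound whose prefactor may grow with the dimension. When $\tr\Sigma$ is of order $k$, part 3 allows every $\lambda$ of order $k/n$ or larger. Neither $k$ nor $\theta$ is otherwise restricted.

The next assumption is used only where we say so.

\begin{assumption}[Nondegeneracy]\label{as:nd}
$\Sigma\succeq n^{-1/q}\|\Sigma\|\,\I$ and $\Omega\succeq n^{-1/q}\sigma^2\Sigma$.
\end{assumption}

Our bounds are uniform in the following sense. We write $Y\lesssim a$ if, for all $\eta,D>0$, there are $q$ and $n_0$, \emph{depending only on $\eta$ and $D$}, such that
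\[
\mathbb P(|Y|>n^\eta a)\le n^{-D}
\]
whenever $n\ge n_0$ and the stated assumptions hold with that $q$. For nonrandom $Y$ this says that $|Y|\le n^\eta a$. Errors are measured on the scales
\[
d\equiv\tr(\Sigma A^{-1}),\qquad \rho\equiv\frac{\sigma^2d}{n}+\lambda^2\theta\T A^{-1}\theta,\qquad \bar\rho\equiv\frac{\|\Sigma\|}{\|\Sigma\|+\lambda}\,\rho .
\]
Here $d$ is the effective dimension. The number $\rho$ is the value that \eqref{eq:low} assigns to $\E\|A^{1/2}(\wh\beta_\lambda-\beta)\|^2$ when $\Omega=\sigma^2\Sigma$.

\section{Main Results}\label{sec:main}

\subsection{Distribution of the Ridge Estimator in Any Dimension}

Let $L\equiv\lfloor n^{1/6}\rfloor$, $N\equiv\lfloor n/L\rfloor$ and $\nu\equiv N/n$, so that $\nu$ is $1/L$ up to rounding. Let $X$ be the $L\times k$ matrix with rows $x_1\T,\dots,x_L\T$, and let $\e=(\e_1,\dots,\e_L)\T$. Define $G$ by
\begin{equation}\label{eq:G}
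G=(\Sigma_\lambda+\lambda\I)^{-1},\qquad \Sigma_\lambda\equiv\nu\,\E[X\T WX],\qquad W\equiv(\I+XGX\T/n)^{-1}.
\end{equation}
Given $G$, define $m$ and $V$ by
\begin{align}
m&\equiv G(\delta_\lambda-\lambda\theta), &\delta_\lambda&\equiv\nu\,\E[X\T W\e],\label{eq:m}\\
V&=G\,\Omega_\lambda G/n, &\Omega_\lambda&\equiv\nu\,\E\big[X\T W\{(\e-Xm)(\e-Xm)\T+XVX\T\}WX\big].\label{eq:V}
\end{align}

\begin{proposition}[The approximation is well defined]\label{prop:exist}
Equation \eqref{eq:G} has a unique positive definite solution $G$. The linear equation \eqref{eq:V} has a unique symmetric solution $V$, and $V\succeq0$. Each solution is the limit of fixed-point iteration started at zero.
\end{proposition}
\begin{proof} See Appendix \ref{app:exist}. \end{proof}

If $W$ is replaced by $\I$, then $\Sigma_\lambda$ becomes $\Sigma$ up to rounding and $\delta_\lambda$ vanishes. For small $m$ and $V$, the matrix $\Omega_\lambda$ then becomes the Bartlett-weighted long-run variance of $x_i\e_i$, and we are back at \eqref{eq:low}.

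Strict exogeneity also gives $\delta_\lambda=0$. In general, the first-order term of $\delta_\lambda$ in the expansion of $W$ about $\I$ is
\[
-\frac{\nu}{n}\sum_{i,t\le L}\E\big[x_i\,(x_i\T Gx_t)\,\e_t\big].
\]
The terms with $t=i$ reflect a nonlinear conditional mean. Those with $t<i$ reflect feedback from errors to later covariates, and can be nonzero even when the errors are martingale differences.

\begin{theorem}[Bias, variance and Gaussian approximation]\label{thm:dist}\
\begin{enumerate}
\item[(1)] $\big\|A^{1/2}(\E\wh\beta_\lambda-\beta-m)\big\|^2+\big\|A^{1/2}(\Var\wh\beta_\lambda-V)A^{1/2}\big\|_1\lesssim n^{-1/12}\rho$.
\item[(2)] For every finite family of nonrandom vectors with $\sum_l a_la_l\T\preceq A$,
\[
\sum_l d_W\Big(a_l\T(\wh\beta_\lambda-\beta),\ \mathcal N_1(a_l\T m,\,a_l\T Va_l)\Big)^2\lesssim n^{-1/12}\rho .
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:dist}. \end{proof}

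For fixed $k$ and $\theta=b/\sqrt n$ we have $\rho=O(1/n)$. Part (2) then gives the Gaussian approximation at scale $n^{-1/2}$ in every direction. Suppose instead that $k/n$, $\lambda$, $\sigma$, $\|\theta\|$ and the eigenvalues of $\Sigma$ are of order one. Then part (2) says that $\sqrt n(\wh\beta_{\lambda,l}-\beta_l-m_l)$ is close in law to $\mathcal N_1(0,nV_{ll})$ for all but a vanishing fraction of the coordinates, in any orthonormal basis. We do not claim this for every coordinate.

\subsection{Prediction Risk}

Following Montiel Olea et al.\ (2026), we evaluate predictions on an independent draw from the stationary law. The excess loss, the excess risk and our approximation are
\[
\ell(\lambda)\equiv(\wh\beta_\lambda-\beta)\T\Sigma(\wh\beta_\lambda-\beta),\qquad R(\lambda)\equiv\E\,\ell(\lambda),\qquad \mathcal R(\lambda)\equiv m\T\Sigma m+\tr(\Sigma V).
\]
Let $\mathcal R_0(\lambda)$ be the same expression as $\mathcal R(\lambda)$, with the mean and variance in \eqref{eq:low}.

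\begin{theorem}[Excess prediction risk]\label{thm:risk}\
\begin{enumerate}
\item[(1)] $R(\lambda)-\mathcal R(\lambda)\lesssim n^{-1/12}\bar\rho$ \ and \ $\ell(\lambda)-\mathcal R(\lambda)\lesssim n^{-1/12}\bar\rho+\sigma\sqrt{\bar\rho/n}$.
\item[(2)] $R(\lambda)-\mathcal R_0(\lambda)\lesssim\sqrt{d/n}\;\bar\rho$.
\item[(3)] Under Assumption \ref{as:nd}, $\bar\rho\lesssim R(\lambda)$, and hence $\mathcal R(\lambda)/R(\lambda)-1\lesssim n^{-1/12}$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:risk}. \end{proof}

By part (2), the fixed-dimension formula survives as long as $d/n$ is polynomially small. This includes $k$ proportional to $n$ under heavy shrinkage. When $d$ is of order $n$ it can fail at first order, as Section \ref{sec:ex} shows.

Since the risk involves $\Omega_\lambda$, there is no need to estimate $\Omega$. Let $I_j\equiv\{(j-1)L+1,\dots,jL\}$ and
\[
\wh\Omega_\lambda\equiv\frac1n\sum_{j=1}^N\psi_j\psi_j\T,\qquad \psi_j\equiv\sum_{i\in I_j}x_i(y_i-x_i\T\wh\beta_\lambda).
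\]
This is a block variance estimator in the style of Carlstein (1986). It uses the in-sample ridge residuals, with no degrees-of-freedom correction.

\begin{theorem}[Estimation of the adjusted long-run variance]\label{thm:omega}
For every nonrandom symmetric $B$ with $\|A^{1/2}BA^{1/2}\|\le1$,
\[
\tr\big(B(\wh\Omega_\lambda-\Omega_\lambda)\big)/n\lesssim n^{-1/12}\rho .
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:omega}. \end{proof}

\subsection{Selection of $\lambda$}

\subsubsection{Choosing $\lambda$ without a bound or a prior}

Let $\wh\beta_\lambda^{(i)}$ be the estimator \eqref{eq:ridge} with the observations $t$ satisfying $|t-i|\le L$ removed from both sums. The block cross-validation criterion of Burman et al.\ (1994), without their bias correction, is
\[
\mathrm{CV}(\lambda)\equiv\frac1n\sum_{i=1}^n\big(y_i-x_i\T\wh\beta_\lambda^{(i)}\big)^2 .
\]

\begin{theorem}[Optimality of block cross-validation]\label{thm:cv}\
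\begin{enumerate}
\item[(1)] $\mathrm{CV}(\lambda)-n^{-1}\sum_i\e_i^2-\ell(\lambda)\lesssim\sigma\sqrt{\bar\rho/n}+n^{-5/12}\bar\rho$.
\item[(2)] Suppose Assumption \ref{as:nd} holds. Take a nonrandom grid of at most $n$ values of $\lambda$, each satisfying Assumption \ref{as:main}. Let $\wh\lambda$ minimize $\mathrm{CV}$ on the grid, and let $R^*$ be the minimum of $R$ on the grid. Then
\[
\ell(\wh\lambda)-\min_{\lambda\in\mathrm{grid}}\ell(\lambda)\lesssim\sigma\sqrt{R^*/n}+n^{-5/12}R^*+\sigma^2/n .
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:cv}. \end{proof}

Fix $\alpha>0$ and take $q$ large enough. If $R^*\ge\sigma^2n^{\alpha-1}$, Theorems \ref{thm:risk} and \ref{thm:cv} give $\ell(\wh\lambda)/R^*\to1$ in probability. This covers weak signals, for which $R^*$ is far below the $n^{-1/2}$ sampling noise in the level of $\mathrm{CV}$. It does not cover the fixed-$k$ local regime, where $R^*$ is of order $\sigma^2/n$. That is the regime in which the simulations of Montiel Olea et al.\ (2026) show a clear gain from knowing the size of the signal.

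\subsubsection{Isotropic Features}

Call the features \emph{symmetric} if the law of $\{(Ox_i,\e_i)\}_i$ is the same for all signed permutation matrices $O$. This implies $\Sigma=\sigma_x^2\I$. It permits serial correlation in both covariates and errors, as well as a volatility process that they share.

\begin{theorem}[Risk with symmetric features]\label{thm:iso}
Suppose the features are symmetric. Then $G=g\I$ for a scalar $g$, and $\delta_\lambda=0$. With $K\equiv XX\T/n$, put
\[
s_j\equiv\frac Nk\,\E\tr\big[K(\I+gK)^{-j}\big]\quad(j=1,2),\qquad \omega\equiv\nu\,\E\big[\e\T K(\I+gK)^{-2}\e\big].
\]
Then $1/g=\lambda+s_1$ and
\begin{equation}\label{eq:iso}
\mathcal R(\lambda)=\sigma_x^2\,\frac{\lambda^2\|\theta\|^2+\omega}{(\lambda+s_1)(\lambda+s_2)} .
\end{equation}
Moreover, with $\wh g\equiv k^{-1}\tr\big[(n^{-1}\sum_ix_ix_i\T+\lambda\I)^{-1}\big]$,
\begin{equation}\label{eq:isohat}
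\sigma_x^2\,\wh g^{\,2}\big(\lambda^2\|\theta\|^2+\tr\wh\Omega_\lambda/n\big)-R(\lambda)\lesssim n^{-1/12}\bar\rho .
\end{equation}
\end{theorem}
\begin{proof} See Appendix \ref{app:iso}. \end{proof}

The fixed-dimension formula is $\sigma_x^2(\lambda^2\|\theta\|^2+\tr\Omega/n)/(\lambda+\sigma_x^2)^2$. By \eqref{eq:isohat}, two substitutions make it valid in every dimension: use $\wh g$ in place of $1/(\lambda+\sigma_x^2)$, and compute the long-run variance from ridge residuals. Since $s_1$, $s_2$ and $\omega$ do not depend on $\theta$, the worst-case and average-risk criteria follow from \eqref{eq:iso} by replacing $\|\theta\|^2$ with its upper bound or its prior mean.

\section{Examples}\label{sec:ex}

The calculations in this section illustrate \eqref{eq:iso} when $k/n=\gamma$. They replace $K$ by its large-$k$ approximation, and no proof relies on them.

\emph{Dependence that autocovariances do not detect.} Let the errors be i.i.d.\ $\mathcal N_1(0,\sigma^2)$ and independent of the covariates. Draw independent $\mathcal N_k(0,\I)$ vectors and repeat each for $M$ periods, with a uniformly random phase. Multiply each period's vector by an independent random sign to obtain $x_i$. For every $M$, the marginal law, the autocovariances and $\Omega$ are those of i.i.d.\ Gaussian data.

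The matrix $K$, however, has about $L/M$ eigenvalues near $M\gamma$, and the rest are zero. Thus $s_j\approx(1+M\gamma g)^{-j}$ and $\omega=\sigma^2\gamma s_2$. If $M\gamma<1$ and $\lambda\downarrow0$, formula \eqref{eq:iso} gives $\sigma^2\gamma/(1-M\gamma)$. This can be checked directly: apart from the two ends of the sample, the estimator is the one based on $n/M$ independent observations with error variance $\sigma^2/M$. The i.i.d.\ Gaussian formula gives $\sigma^2\gamma/(1-\gamma)$, and \eqref{eq:low} gives $\sigma^2\gamma$. Both can be wrong by an arbitrarily large factor.

\emph{Persistence and volatility.} Let the coordinates of $x_i$ be independent centered Gaussian series with spectral density $f$. Let the errors be independent of them, with spectral density $f_\e$. Normalize the densities so that their averages over frequencies are the variances. Then $K\approx\gamma T$, where $T$ is the Toeplitz matrix of $f$, and
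\[
s_j\approx\frac1{2\pi}\int_{-\pi}^{\pi}\frac{f}{(1+\gamma gf)^j},\qquad \omega\approx\frac\gamma{2\pi}\int_{-\pi}^{\pi}\frac{ff_\e}{(1+\gamma gf)^2}.
\]
These are formulas of the type found by Atanasov et al.\ (2024) and Moniri and Hassani (2024). If each $x_i$ is multiplied by a stochastic volatility, which may also drive $\e_i$, then $K\approx\gamma STS$ for a random diagonal matrix $S$. The Fourier transform no longer diagonalizes $K$, but \eqref{eq:iso} applies unchanged.

\section{Conclusion}\label{sec:conc}

After an adjustment for leverage, the sandwich description of ridge regression holds for general mixing data in every dimension. The adjusted long-run variance can be estimated from ridge residuals, and block cross-validation removes the need for prior information about the signal unless the oracle excess risk is close to order $1/n$. Our moment and mixing conditions are stronger than the high-level conditions that suffice for fixed $k$. We have not optimized the exponent $1/12$ or computed the required $q$.

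\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Atanasov, A., J. A. Zavatone-Veth and C. Pehlevan (2024): ``Risk and cross validation in ridge regression with correlated samples,'' arXiv:2408.04607.
\item Bousquet, O., Y. Klochkov and N. Zhivotovskiy (2020): ``Sharper bounds for uniformly stable algorithms,'' \emph{COLT}.
\item Burkholder, D. L. (1988): ``Sharp inequalities for martingales and stochastic integrals,'' \emph{Ast\'erisque}, 157--158.
\item Burman, P., E. Chow and D. Nolan (1994): ``A cross-validatory method for dependent data,'' \emph{Biometrika}, 81.
\item Carlstein, E. (1986): ``The use of subseries values for estimating the variance of a general statistic from a stationary sequence,'' \emph{Ann. Statist.}, 14.
\item Chatterjee, S. (2008): ``A new method of normal approximation,'' \emph{Ann. Probab.}, 36.
\item Chen, L. H. Y., L. Goldstein and Q.-M. Shao (2011): \emph{Normal Approximation by Stein's Method}, Springer.
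\item Cheng, C. and A. Montanari (2024): ``Dimension free ridge regression,'' \emph{Ann. Statist.}, 52.
\item Derezi\'nski, M., Z. Liao, E. Dobriban and M. Mahoney (2021): ``Sparse sketches with small inversion bias,'' \emph{COLT}.
\item Dobriban, E. and S. Wager (2018): ``High-dimensional asymptotics of prediction: Ridge regression and classification,'' \emph{Ann. Statist.}, 46.
\item El Karoui, N. (2018): ``On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators,'' \emph{Probab. Theory Related Fields}, 170.
\item Girko, V. L. (2001): \emph{Theory of Stochastic Canonical Equations}, Kluwer.
\item Hastie, T., A. Montanari, S. Rosset and R. J. Tibshirani (2022): ``Surprises in high-dimensional ridgeless least squares interpolation,'' \emph{Ann. Statist.}, 50.
\item Knight, K. and W. Fu (2000): ``Asymptotics for lasso-type estimators,'' \emph{Ann. Statist.}, 28.
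\item Lahiry, S. and D. Tieplova (2026): ``Inference in high-dimensional time series regression models,'' arXiv:2611.39476.
\item Li, K.-C. (1986): ``Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing,'' \emph{Ann. Statist.}, 14.
\item Louart, C. (2026): ``A central limit theorem for regularized M-estimators,'' arXiv:2608.15034.
\item Mackey, L., M. I. Jordan, R. Y. Chen, B. Farrell and J. A. Tropp (2014): ``Matrix concentration inequalities via the method of exchangeable pairs,'' \emph{Ann. Probab.}, 42.
\item Mallory, M. E., K. H. Huang and M. Austern (2025): ``Universality of high-dimensional logistic regression and a novel CGMT under dependence with applications to data augmentation,'' arXiv:2502.15752.
\item Mikusheva, A. and M. S\o lvsten (2023): ``Linear regression with weak exogeneity,'' arXiv:2308.08958.
\item Moniri, B. and H. Hassani (2024): ``Asymptotics of linear regression with linearly dependent data,'' arXiv:2412.03702.
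\item Montiel Olea, J. L., R. Strong, A. Velez, Z. Xu and H. Yu (2026): ``A simple approximation to the distribution of the ridge regression estimator,'' arXiv:2608.02539.
\item Patil, P. and J.-H. Du (2023): ``Generalized equivalences between subsampling and ridge regularization,'' arXiv:2305.18496.
\item Patil, P., Y. Wei, A. Rinaldo and R. J. Tibshirani (2021): ``Uniform consistency of cross-validation estimators for high-dimensional ridge regression,'' \emph{AISTATS}.
\item Shamir, O. (2022): ``The implicit bias of benign overfitting,'' \emph{COLT}.
\item Widman, K.-O. (1971): ``H\"older continuity of solutions of elliptic systems,'' \emph{Manuscripta Math.}, 5.
\item Yaakoubi, C., C. Louart, M. Tiomoko and Z. Liao (2026): ``Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization,'' arXiv:2604.03146.
\item Ziemann, I., S. Tu, G. J. Pappas and N. Matni (2023): ``The noise level in linear regression with dependent data,'' \emph{NeurIPS}.
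\end{list}}

\appendix
\section{Proofs of Main Results}

\subsection{Proof of Proposition \ref{prop:exist}}\label{app:exist}

We allow any positive definite matrix $\Lambda$ in place of $\lambda\I$. For $H\succeq0$ let
\[
S(H)\equiv\nu\,\E[X\T(\I+XHX\T/n)^{-1}X],\qquad \Phi(H)\equiv(\Lambda+S(H))^{-1}.
\]
The map $\Phi$ is continuous, increasing in the semidefinite order, and bounded by $\Lambda^{-1}$. Its iterates from zero therefore increase to a positive definite fixed point $G$.

Suppose $G$ and $G'$ are fixed points with $G'\not\preceq G$. Let $t>1$ be the smallest number with $G'\preceq tG$. Since $S(tG)\succeq S(G)/t$,
\[
G'=\Phi(G')\preceq\Phi(tG)\preceq t\,(t\Lambda+S(G))^{-1}.
\]
The right side is strictly smaller than $tG$, which contradicts the choice of $t$. This proves uniqueness.

Equation \eqref{eq:V} has the form $V=V_0+\mathcal T(V)$ with $V_0\succeq0$ and
$\mathcal T(V)\equiv(\nu/n)\,G\,\E[X\T WXVX\T WX]\,G$.
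The map $\mathcal T$ preserves positive semidefiniteness. Because $W(XGX\T/n)W=W-W^2$,
\[
\tr(G^{-1}\mathcal T(V))=\tr(G^{-1}V)-\tr\big((\Lambda+\nu\E[X\T W^2X])V\big).
\]
Put $|V|_G\equiv\|G^{-1/2}VG^{-1/2}\|_1$. Splitting $G^{-1/2}VG^{-1/2}$ into positive and negative parts shows that, for symmetric $V$,
\begin{equation}\label{eq:contract}
\Lambda+\nu\E[X\T W^2X]\succeq\alpha G^{-1}\quad\Longrightarrow\quad|\mathcal T(V)|_G\le(1-\alpha)|V|_G .
\end{equation}
The premise holds for some $\alpha>0$. Hence $V=\sum_{j\ge0}\mathcal T^j(V_0)\succeq0$ is the unique solution. \qed

\subsection{Conventions and preliminary bounds}

If a claimed bound failed for some $(\eta,D)$, there would be a sequence of counterexamples along which $q\to\infty$ and $n\to\infty$. We therefore fix any sequence of models with $q,n\to\infty$ and prove the bounds along it. Then $\tau\equiv\lceil n^{1/q}\rceil=n^{o(1)}$.

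Write $Y\prec a$, or $Y=O_\prec(a)$, if for all fixed $p$ and $\eta>0$ we eventually have $(\E|Y|^p)^{1/p}\le n^\eta a$. This is required uniformly in the nonrandom vectors, matrices and index sets involved. By Markov's inequality, such a bound suffices to prove $Y\lesssim a$. The relation $\prec$ is preserved under sums, products, conditional expectations, and maxima of polynomially many terms. A bound for nonrandom vectors can be applied conditionally to independent random vectors.

An event is \emph{negligible} if its probability is $O(n^{-D})$ for every $D$. If $Y\prec n^Ca$ for a constant $C$, then by Cauchy--Schwarz a negligible event can be ignored in proving $Y\prec a$. We use three standard facts.

\begin{enumerate}
\item[(M)] For Euclidean martingale differences $Y_j$ and $p\ge2$, $\|\sum_jY_j\|_{L^p}\le C_p(\sum_j\|Y_j\|_{L^p}^2)^{1/2}$, with $C_p$ independent of the dimension (Burkholder, 1988). In particular, let $F$ be a function of $N$ independent variables. If for each $j$ there is an $F_j$ that does not depend on the $j$th variable and satisfies $F-F_j\prec a$, then $F-\E F\prec\sqrt N\,a$.
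\item[(R)] For independent centered symmetric matrices $Y_i$, $p\ge6$, and the Schatten norm $\|\cdot\|_p$,
\[
\Big(\E\big\|\textstyle\sum_iY_i\big\|_p^p\Big)^{1/p}\le C_p\big\|(\sum_i\E Y_i^2)^{1/2}\big\|_p+C_p\big(\sum_i\E\|Y_i\|_p^p\big)^{1/p}
\]
(Mackey et al., 2014, Corollary 7.4).
\item[(C)] The joint law of $l$ stretches of data at distances at least $\tau$ is within $(l-1)\mix(\tau)$ of the product of their laws in total variation. This follows by induction from the definition. So, outside a negligible event, these stretches can be coupled with independent ones. Likewise, one stretch can be made independent of all the data at distance at least $\tau$ from it.
\end{enumerate}

\emph{Normalization.} From now on replace $x_i$ by $A^{-1/2}x_i$ and $\e_i$ by $\e_i/\sigma$, keeping the same symbols. The matrix $\lambda\I$ becomes $\Lambda\equiv\lambda A^{-1}$, and $\lambda\theta$ becomes $c\equiv\lambda A^{-1/2}\theta/\sigma$. The system \eqref{eq:G}--\eqref{eq:V} keeps its form, with $G=(\Sigma_\lambda+\Lambda)^{-1}$ and $m=G(\delta_\lambda-c)$. With $\kappa\equiv d/n$ we now have
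\[
\Sigma+\Lambda=\I,\qquad \tr\Sigma=d,\qquad \rho=\kappa+\|c\|^2,\qquad\bar\rho=\|\Sigma\|\rho,\qquad G\succeq\I .
\]
Part 3 of Assumption \ref{as:main} gives $\tr(\Sigma\Lambda^{-1})\prec n$. Hence $\|\Lambda^{-1}\|\prec n$ and $\kappa\prec1$. We often use the consequence $\sqrt\kappa\,(1+\sqrt\rho)\prec\sqrt\rho$. Write $\|a\|_\Sigma^2\equiv a\T\Sigma a\le\|a\|^2$.

For a nonrandom index set $I$, let $X_I$ and $\e_I$ collect the observations in $I$, and put
\[
\wh\Sigma_I\equiv X_I\T X_I/n,\qquad \wh G_I\equiv(\wh\Sigma_I+\Lambda)^{-1},\qquad u_I\equiv\wh G_I(X_I\T\e_I/n-c).
\]
We drop $I$ from $\wh\Sigma_I$, $\wh G_I$ and $u_I$ for the full time series. Thus $u=A^{1/2}(\wh\beta_\lambda-\beta)/\sigma$.

The \emph{block sample} is the concatenation of $N$ independent copies $Z_j=(X_j,\e_{[j]})$ of $(X,\e)$. Its observations have the same marginal law as those of the time series, and its mixing coefficients are no larger. Lemmas \ref{lem:sums}--\ref{lem:delete} use only these two properties, so they hold for both samples.

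\begin{lemma}\label{lem:sums}
(a) If $f$ is a vector-valued function with $\E f(x_i,\e_i)=0$ and $\|f(x_i,\e_i)\|\prec a$, then $\|\sum_{i\in I}f(x_i,\e_i)\|\prec\sqrt{|I|}\,a$.

(b) Let $z_i=Bx_i$ for a nonrandom matrix $B$, and put $\Sigma_B=B\Sigma B\T$ and $t=\tr\Sigma_B$. Then $\|z_i\|^2\prec t$ and $\|\sum_{i\in I}(z_iz_i\T-\Sigma_B)\|\prec\sqrt{|I|\,t\,\|\Sigma_B\|}+t$.
\end{lemma}

\begin{proof}
The bound $\|z_i\|^2\prec t$ follows from Minkowski's inequality over coordinates. Split $I$ into its $\tau$ residue classes modulo $\tau$. By (C) we may treat the terms of each class as independent. Part (a) then follows from (M).

For (b), let $Y_i=z_iz_i\T-\Sigma_B$. By Cauchy--Schwarz, $\E Y_i^2\preceq\E[\|z_i\|^2z_iz_i\T]\preceq n^{o(1)}t\,\Sigma_B$. Up to a factor $n^{o(1)}$, the bound in (R) is therefore at most
\[
\sqrt{|I|\,t\,\|\Sigma_B\|}\,(t/\|\Sigma_B\|)^{1/p}+n^{1/p}t .
\]
If $t/\|\Sigma_B\|>n^2$, the first term is at most $t$. Otherwise its last factor is at most $n^{2/p}$. Now take $p$ large.
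\end{proof}

\begin{lemma}\label{lem:norms}
For every $I$, $\|\wh\Sigma_I\|\prec1$. If $|I|\le\sqrt n$, then $\|X_I\|^2\prec n\sqrt\kappa$. If $|I|\ge n/2$, then
\[
\|\wh G_I\|\prec1,\qquad\|u_I\|\prec\sqrt\rho,\qquad\|\wh G_Ia\|_\Sigma\prec\|a\|_\Sigma\quad\text{for nonrandom }a .
\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:sums}(b) gives $\|X_I\|^2\prec|I|\,\|\Sigma\|+d$. Since $\|\Sigma\|\le\min(1,\sqrt d)$, the first two claims follow.

Let $|I|\ge n/2$ and fix $\eta>0$. Apply Lemma \ref{lem:sums}(b) with $B=(\Sigma+n^\eta\Lambda)^{-1/2}$, for which $\|\Sigma_B\|\le1$ and $t\prec n^{1-\eta}$. Outside a negligible event we get $\|B(\wh\Sigma_I-|I|\Sigma/n)B\|\le1/4$. Then $\wh\Sigma_I+n^\eta\Lambda\succeq\I/4$, and so $\|\wh G_I\|\le4n^\eta$. As $\|\wh G_I\|\le\|\Lambda^{-1}\|\prec n$ always, $\|\wh G_I\|\prec1$. Lemma \ref{lem:sums}(a) now gives $\|u_I\|\prec\sqrt\kappa+\|c\|$.

Finally, $\wh G_Ia=a+\wh G_I(\Sigma-\wh\Sigma_I)a$. Here $\|\Sigma a\|\le\|a\|_\Sigma$ and $\|\wh\Sigma_Ia\|^2\le\|\wh\Sigma_I\|\,a\T\wh\Sigma_Ia\prec\|a\|_\Sigma^2$.
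\end{proof}

\subsection{Deleting observations}

\begin{lemma}\label{lem:delete}
Let $I'\subset I$ be nonrandom, with $|I'|\ge2n/3$. Then $x_t\T u_I\prec\sqrt\rho$ for every $t\in I$, and
\[
\|u_I-u_{I'}\|\prec\sqrt{\rho\,|I\setminus I'|/n}.
\]
\end{lemma}

\begin{proof}
Let $e_i=\e_i-x_i\T u_I$. For $J\subset I$, the normal equations give
\begin{equation}\label{eq:del}
u_I-u_{I\setminus J}=\wh G_{I\setminus J}X_J\T e_J/n .
\end{equation}
Fix $t\in I$ and $\eta\in(0,1/10)$, and let $l_*=\lceil n^{2\eta}\rceil$. Consider the windows $J_l=\{i\in I:|i-t|\le l\tau\}$ for $0\le l\le l_*$. Each has $o(n)$ elements, so Lemma \ref{lem:norms} applies to $I\setminus J_l$.

For $l<l_*$, take $J=J_{l+1}$ in \eqref{eq:del} and multiply by $X_J$. This gives
\[
(\I+\Gamma_l)e_J=\e_J-X_Ju_{I\setminus J},\qquad \Gamma_l\equiv X_J\wh G_{I\setminus J}X_J\T/n\succeq0,\qquad\|\Gamma_l\|\prec1 .
\]
Keep only the rows in $J_l$, and call their right side $p_l$. These rows are at distance greater than $\tau$ from $I\setminus J$. By (C) and Lemma \ref{lem:norms}, $x_i\T u_{I\setminus J}\prec\sqrt\rho$ for $i\in J_l$. Hence $\|p_l\|^2\prec n^{2\eta}(1+\rho)$.

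The principal submatrix of $\I+\Gamma_l$ on $J_l$ is at least $\I$. Therefore $\|e_{J_l}\|\le\|p_l\|+\|\Gamma_l\|\,\|e_{J_{l+1}\setminus J_l}\|$. With $E_l\equiv\|e_{J_l}\|^2$ this implies
\[
E_l\le2\|p_l\|^2+2\|\Gamma_l\|^2(E_{l+1}-E_l).
\]
Outside a negligible event, $2\|\Gamma_l\|^2\le n^\eta$ for all $l$, and then
\[
E_l\le\frac{2\|p_l\|^2+n^\eta E_{l+1}}{1+n^\eta}.
\]
Iterating this convex combination gives
\[
e_t^2=E_0\le2\max_l\|p_l\|^2+(1+n^{-\eta})^{-l_*}\|e_I\|^2 .
\]
We have $\|e_I\|^2\prec n(1+\rho)$, and its coefficient decays faster than any power of $n$. Since $\eta$ is arbitrary, $e_t\prec1+\sqrt\rho$, uniformly in $t\in I$.

Now \eqref{eq:del} with $J=J_1$ gives
\[
x_t\T u_I=x_t\T u_{I\setminus J_1}+\frac1n\sum_{i\in J_1}x_t\T\wh G_{I\setminus J_1}x_i\,e_i\prec\sqrt\rho+\kappa(1+\sqrt\rho)\prec\sqrt\rho .
\]
For $J=I\setminus I'$ it follows that
\[
\|X_J\T e_J\|\le\|X_J\T\e_J\|+\|X_J\|\,\|X_Ju_I\|\prec\sqrt{|J|d}+\sqrt{n|J|\rho}.
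\]
Inserting this in \eqref{eq:del} proves the second claim.
\end{proof}

Let $v$ be the estimator $u_I$ computed from the whole block sample.

\begin{lemma}\label{lem:couple}
The two samples can be coupled so that, outside a negligible event, they agree on the first $L-\tau$ observations of every $I_j$. Under this coupling $\|u-v\|\prec\sqrt{\rho/L}$.
\end{lemma}

\begin{proof}
The coupling exists by (C). Each sample has at most $N\tau+L\prec n/L$ other observations. Delete them and apply Lemma \ref{lem:delete} to each sample.
\end{proof}

\subsection{The block sample}\label{app:block}

Put $\zeta\equiv L^{3/2}n^{-1/2}\le n^{-1/4}$. Let $Q\equiv(\Lambda+n^{-1}\sum_jX_j\T X_j)^{-1}$, and let $Q_j$ and $v_j$ be $Q$ and $v$ computed without $Z_j$. Define
\[
\wh W_j\equiv(\I+X_jQ_jX_j\T/n)^{-1},\qquad r_j\equiv\e_{[j]}-X_jv_j,\qquad\wh\xi_j\equiv X_j\T\wh W_jr_j .
\]
The Woodbury identity and the normal equations give
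\begin{gather}
Q=Q_j-Q_jX_j\T\wh W_jX_jQ_j/n,\qquad QX_j\T=Q_jX_j\T\wh W_j,\label{eq:wood}\\
v=v_j+Q_j\wh\xi_j/n,\qquad\wh\xi_j=X_j\T(\e_{[j]}-X_jv),\qquad\Lambda v+c=\frac1n\sum_j\wh\xi_j .\label{eq:foc}
\end{gather}
For nonrandom $a$ we have $\|X_ja\|\prec\sqrt L\,\|a\|_\Sigma$. By Lemma \ref{lem:norms}, $\|r_j\|\prec\sqrt L(1+\sqrt\rho)$, $\|X_j\|^2\prec n\sqrt\kappa$ and $\|\I-\wh W_j\|\prec\sqrt\kappa$. Write
\[
\wh\xi_j=X_j\T\e_{[j]}-X_j\T(\I-\wh W_j)\e_{[j]}-X_j\T\wh W_jX_jv_j ,
\]
and apply Lemma \ref{lem:sums}(a) to the first term. For any unit vector $a$ that is a function of variables independent of $Z_j$, this gives
\begin{equation}\label{eq:xi}
\|\wh\xi_j\|\prec\sqrt{Ln\rho},\qquad\|v-v_j\|\prec\sqrt{L\rho/n},\qquad a\T(v-v_j)\prec(\sqrt L+L\sqrt\rho)/n .
\end{equation}
These identities and bounds remain valid after $o(N)$ given blocks have been removed.

\begin{lemma}\label{lem:block}
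We have $\|G\|\prec1$, and $a\T(Q-G)b\prec\zeta$ for nonrandom unit vectors $a,b$. Moreover $\|m\|\prec\sqrt\rho$ and
\[
\|\E v-m\|\prec\zeta\sqrt\rho,\qquad\|\Var v-V\|_1\prec\zeta\rho,\qquad\big\|\nu\,\E[\wh\xi_1\wh\xi_1\T]-\Omega_\lambda\big\|_1\prec\zeta n\rho .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Concentration of leverage.} Let $\bar Q=\E Q$. By \eqref{eq:wood}, $a\T(Q-Q_j)b\prec L/n$ for nonrandom unit $a,b$. By (M), both $a\T(Q-\bar Q)b$ and $a\T(Q_j-\bar Q)b$ are $O_\prec(\sqrt{L/n})$. The rows of $X_j$ are independent of $Q_j$ and have norm $O_\prec(\sqrt d)$. Bounding the $L^2$ entries one by one gives, for nonrandom $H$ with $\|H\|\le1$,
\begin{equation}\label{eq:lev}
\|X_j(Q_j-\bar Q)HX_j\T\|\prec Ld\sqrt{L/n}=d\zeta .
\end{equation}
This uses only the randomness of $Q_j$. The matrix $X_j\bar QX_j\T/n$ need not concentrate.

\emph{Step 2: An approximate fixed point.} By \eqref{eq:wood}, $\I=Q\Lambda+n^{-1}\sum_jQ_jX_j\T\wh W_jX_j$. Test this identity against nonrandom unit vectors $a,b$, and replace $Q_j$ by $\bar Q$ inside $\wh W_j$. By \eqref{eq:lev}, this changes $\wh W_j$ by $O_\prec(\kappa\zeta)$ in norm. Since $\|X_jQ_ja\|\,\|X_jb\|\prec L$, the total error is $O_\prec(\zeta)$.

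Take expectations, using the independence of $Q_j$ and $X_j$ and the bound $\|\E Q_j-\bar Q\|\prec L/n$. We obtain $\|\I-\bar Q\,\Psi(\bar Q)\|\prec\zeta$, where $\Psi(H)\equiv\Lambda+S(H)$. Operator Jensen gives $\bar Q\succeq(\E[Q^{-1}])^{-1}\succeq\I$. Hence
\begin{equation}\label{eq:approxfp}
\|\bar Q^{-1}-\Psi(\bar Q)\|\prec\zeta .
\end{equation}

\emph{Step 3: Stability of the fixed point.} Let $H\succeq0$ be nonrandom with $\|H\|\prec1$, and let $\Gamma=XHX\T/n$. Fix a small $\eta>0$. Outside a negligible event, $1+\|\Gamma\|\le n^{\eta/3}$. That event carries a fraction $o(1)$ of $\E\|Xa\|^2=L\|a\|_\Sigma^2$, uniformly in $a$. Since $\Lambda+\Sigma=\I$, eventually
\begin{equation}\label{eq:gap}
\Lambda+\nu\,\E[X\T(\I+\Gamma)^{-2}X]\succeq n^{-\eta}\,\I .
\end{equation}
Take $H=\bar Q$, which has norm $O_\prec(1)$ by Lemma \ref{lem:norms}. For $t\in[1/2,2]$,
\[
t\,\Psi(t\bar Q)-\Psi(\bar Q)=(t-1)\big\{\Lambda+\nu\,\E[X\T(\I+t\Gamma)^{-1}(\I+\Gamma)^{-1}X]\big\},
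\]
and the matrix in braces is at least $n^{-\eta}\I/2$. Put $t_\pm=1\pm n^{3\eta}\zeta$. Together with \eqref{eq:approxfp}, this gives $\Phi(t_+\bar Q)\preceq t_+\bar Q$ and $\Phi(t_-\bar Q)\succeq t_-\bar Q$. The iterates of $\Phi$ from $t_-\bar Q$ therefore increase and stay below $t_+\bar Q$. By uniqueness their limit is $G$. Thus $\|G-\bar Q\|\prec\zeta$, which proves the first sentence of the lemma.

Let $W_j\equiv(\I+X_jGX_j\T/n)^{-1}$ and $\xi_j\equiv X_j\T W_jr_j$. For $a$ as in \eqref{eq:xi}, the bounds \eqref{eq:lev} and $\|X_j\|^2\prec n\sqrt\kappa$ now give
\begin{equation}\label{eq:swap}
\|\wh W_j-W_j\|\prec\sqrt\kappa\,\zeta,\qquad\|\wh\xi_j-\xi_j\|\prec\zeta\sqrt{Ln\rho},\qquad a\T(\wh\xi_j-\xi_j)\prec\zeta L\sqrt\rho .
\end{equation}

\emph{Step 4: The mean.} By independence, $\nu\,\E[\xi_j\mid v_j]=\delta_\lambda-\Sigma_\lambda v_j$. Take expectations in the last identity of \eqref{eq:foc}. By \eqref{eq:xi} and \eqref{eq:swap},
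\[
\|\Lambda\E v+c-\delta_\lambda+\Sigma_\lambda\E v\|\prec\zeta\sqrt\rho .
\]
Multiplying by $G$ gives $\|\E v-m\|\prec\zeta\sqrt\rho$. Hence also $\|m\|\prec\sqrt\rho$ and $\|\E v_1-m\|\prec\zeta\sqrt\rho$.

\emph{Step 5: The variance.} Let $C\equiv\E[(v_1-m)(v_1-m)\T]$, and let $B$ be nonrandom and symmetric with $\|B\|\le1$. By \eqref{eq:foc},
\[
(v-m)\T BG(\Lambda v+c)=\frac1n\sum_j(v_j-m)\T BG\,\wh\xi_j+\frac1{n^2}\sum_j\wh\xi_j\T Q_jBG\,\wh\xi_j .
\]
Replace $v$ by $v_1$ on the left, and $\wh\xi_j$ by $\xi_j$ in the first sum. By \eqref{eq:xi} and \eqref{eq:swap}, each replacement costs $O_\prec(\zeta\rho)$. The first sum then has mean $\E[(v_1-m)\T BG(\delta_\lambda-\Sigma_\lambda v_1)]$. Since $G(\Lambda v_1+c-\delta_\lambda+\Sigma_\lambda v_1)=v_1-m$, we get
\[
\tr(BC)=\frac\nu n\,\E[\wh\xi_1\T Q_1BG\,\wh\xi_1]+O_\prec(\zeta\rho).
\]
By \eqref{eq:lev}, replacing the middle factor $Q_1$ by $\bar Q$ costs $(\nu/n)\,O_\prec(L(1+\rho)d\zeta)=O_\prec(\zeta\rho)$. Replacing $\bar Q$ by $G$, and $\wh\xi_1$ by $\xi_1$, costs $O_\prec(\zeta\rho)$ as well. Taking the supremum over $B$ gives
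\begin{equation}\label{eq:C}
\big\|C-(\nu/n)\,G\,\E[\xi_1\xi_1\T]\,G\big\|_1\prec\zeta\rho .
\end{equation}
Now write
\[
\xi_1=X_1\T W_1(\e_{[1]}-X_1m)-X_1\T W_1X_1(v_1-m).
\]
Both terms have norm $O_\prec(\sqrt{Ln\rho})$. In the cross terms of $\E[\xi_1\xi_1\T]$, independence lets us replace $v_1-m$ by its mean. By Step 4, these terms have trace norm $O_\prec(\zeta Ln\rho)$. So \eqref{eq:C} gives $\|C-V_0-\mathcal T(C)\|_1\prec\zeta\rho$.

By \eqref{eq:gap} with $H=G$, and since $G^{-1}\preceq\I$, the premise of \eqref{eq:contract} holds with $\alpha=n^{-\eta}$ for every fixed $\eta>0$. The norms $|\cdot|_G$ and $\|\cdot\|_1$ differ by a factor of at most $\|G\|\prec1$. Therefore $\|C-V\|_1\prec\zeta\rho$. Step 4 and \eqref{eq:xi} give $\|\Var v-C\|_1\prec\zeta\rho$. The last claim of the lemma follows from \eqref{eq:swap}, \eqref{eq:C} and $\Omega_\lambda=nG^{-1}VG^{-1}$.
\end{proof}

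\subsection{Proof of Theorem \ref{thm:dist}}\label{app:dist}

Lemma \ref{lem:couple} gives $\|\E u-\E v\|\prec\sqrt{\rho/L}$ and $\|\Var u-\Var v\|_1\prec L^{-1/2}\rho$. Part (1) now follows from Lemma \ref{lem:block}.

For part (2), fix a nonrandom $a$. Put $F=a\T v$, $\varsigma^2=\Var F$ and $s(a)^2=(1+\rho)\|a\|_\Sigma^2/n$. We claim that
\begin{equation}\label{eq:clt}
d_W\big(F,\mathcal N_1(\E F,\varsigma^2)\big)\prec n^{-1/24}s(a).
\end{equation}

\emph{Step 1: A Stein identity.} Let $w_j=Q_ja$, $F_j=a\T v_j$ and $h=Ls(a)/\sqrt n$. By \eqref{eq:foc}, $\Delta_j\equiv F-F_j=w_j\T\wh\xi_j/n$. Lemma \ref{lem:norms} gives $\|w_j\|_\Sigma\prec\|a\|_\Sigma$. Hence $\Delta_j\prec h$, and the first bound in \eqref{eq:swap} gives $\Delta_j-w_j\T\xi_j/n\prec\zeta h$.

Let a tilde on a quantity indexed by $j$ mean that $Z_{j+1},\dots,Z_N$ are replaced by independent copies. Let $\E_j$ and $\Cov_j$ integrate over $Z_j$ only. The $j$th martingale difference of $F$ is the conditional mean of $\wt\Delta_j-\E_j\wt\Delta_j$ given the original blocks. Since $F_j$ does not depend on $Z_j$, for any $\varphi$ with bounded Lipschitz derivative,
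\[
\E[(F-\E F)\varphi(F)]=\sum_j\E\big[(\wt\Delta_j-\E_j\wt\Delta_j)(\varphi(F)-\varphi(F_j))\big].
\]
Put $C_j=\Cov_j(\Delta_j,\wt\Delta_j)\prec h^2$. Taking $\varphi(x)=x$ shows that $\sum_j\E C_j=\varsigma^2$. For general $\varphi$, expand about $F_j$, integrate over $Z_j$, and then replace $\varphi'(F_j)$ by $\varphi'(F)$. This gives
\begin{equation}\label{eq:stein}
\big|\E[(F-\E F)\varphi(F)-\varsigma^2\varphi'(F)]\big|\le\|\varphi'\|_\infty\sum_j\E|C_j-\E C_j|+\|\varphi''\|_\infty\,O_\prec(Nh^3).
\end{equation}

\emph{Step 2: Concentration of $C_j$.} Up to $O_\prec(\zeta h^2)$, the variable $C_j$ equals the nonrandom four-linear form
\[
\big(w,(t,b),\wt w,(\tilde t,\tilde b)\big)\mapsto n^{-2}\Cov\big(w\T X\T W(t\e-Xb),\ \wt w\T X\T W(\tilde t\e-X\tilde b)\big)
\]
evaluated at $\big(w_j,(1,v_j),\wt w_j,(1,\wt v_j)\big)$. The form is bounded by
\[
n^{o(1)}(L/n)^2\,\|w\|_\Sigma\,\|\wt w\|_\Sigma\,(|t|+\|b\|)(|\tilde t|+\|\tilde b\|).
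\]
Measure the first and third arguments in units of $\|a\|_\Sigma$, and the other two in units of $1+\sqrt\rho$. The arguments depend on at most $2N$ independent blocks. Delete one of these blocks wherever it occurs. By \eqref{eq:wood} and \eqref{eq:xi}, each argument changes by an increment of norm $O_\prec(\sqrt{L/n})$ in these units. The inner product of that increment with a unit vector determined by the other blocks is $O_\prec(L/n)$.

Expand the form about the arguments computed without the deleted block. A term with one increment is its inner product with a gradient determined by the other blocks, so it is $O_\prec(h^2L/n)$. Terms with two or more increments are $O_\prec(h^2L/n)$ by the norm bound. By (M), the value of the form is within $O_\prec(h^2\sqrt{L/n})$ of its mean. Hence $C_j-\E C_j\prec\zeta h^2$.

\emph{Step 3: Conclusion.} For a 1-Lipschitz test function, the Stein equation for $\mathcal N_1(\E F,\varsigma^2)$ has a solution with $\|\varphi'\|_\infty\le1/\varsigma$ and $\|\varphi''\|_\infty\le2/\varsigma^2$ (Chen et al., 2011, Lemma 2.4, rescaled). Also,
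\[
N\zeta h^2\le n^{-1/12}s(a)^2,\qquad Nh^3\le n^{-1/6}s(a)^3 .
\]
So \eqref{eq:stein} proves \eqref{eq:clt} when $\varsigma>n^{-1/24}s(a)$. Otherwise the distance is at most $2\varsigma$, and \eqref{eq:clt} holds trivially.

In the normalized coordinates, $\sum_la_la_l\T\preceq\I$. Therefore $\sum_ls(a_l)^2\le(1+\rho)\kappa\prec\rho$ and
\[
\sum_ld_W(a_l\T u,a_l\T v)^2\le\E\|u-v\|^2\prec\rho/L .
\]
The squared distance between two normal laws is at most the squared difference of their means plus the absolute difference of their variances. So passing from $(\E v,\Var v)$ to $(m,V)$ costs at most $\|\E v-m\|^2+\|\Var v-V\|_1\prec\zeta\rho$ in total. The triangle inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:risk}}\label{app:risk}

(1) In the normalized coordinates $\ell(\lambda)=u\T\Sigma u$. By Lemma \ref{lem:couple}, $u\T\Sigma u-v\T\Sigma v\prec L^{-1/2}\bar\rho$. By Lemma \ref{lem:block}, $\E[v\T\Sigma v]-\mathcal R(\lambda)\prec\zeta\bar\rho$. This proves the first bound. For the second, \eqref{eq:xi} gives
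\[
v\T\Sigma v-v_j\T\Sigma v_j=2v_j\T\Sigma(v-v_j)+\|v-v_j\|_\Sigma^2\prec\|\Sigma\|\,(\sqrt{L\rho}+L\rho)/n .
\]
By (M), $v\T\Sigma v$ is within $O_\prec(\sqrt{\bar\rho/n}+\bar\rho\sqrt{L/n})$ of its mean.

(2) Let $u_0=n^{-1}\sum_ix_i\e_i-c$. Then $\E[u_0\T\Sigma u_0]=\mathcal R_0(\lambda)$ and $\|u_0\|\prec\sqrt\rho$. By Lemmas \ref{lem:sums} and \ref{lem:norms}, $\|u-u_0\|=\|\wh G(\Sigma-\wh\Sigma)u_0\|\prec\sqrt{\kappa\rho}$. The claim follows.

(3) Assumption \ref{as:nd} gives $\E\|u_0\|^2\ge n^{-1/q}\rho$. Also $u_0=\wh G^{-1}u$ and $\|\wh G^{-1}\|\prec1$. For each $\eta>0$, eventually $\E\|u_0\|^2\le n^\eta\,\E\|u\|^2+\rho/n$. Hence $\rho\prec\E\|u\|^2$. The normalization does not increase the condition number of $\Sigma$, so $R(\lambda)\ge n^{-1/q}\|\Sigma\|\,\E\|u\|^2$. \qed

\subsection{Proof of Theorem \ref{thm:omega}}\label{app:omega}

In the normalized coordinates $\|B\|\le1$. Use the coupling of Lemma \ref{lem:couple}, and let $X_j^\circ$ consist of the common rows of block $j$. By \eqref{eq:foc}, $\psi_j-\wh\xi_j$ equals $X_j^{\circ\top}X_j^\circ(v-u)$ plus $2\tau$ products of a covariate vector and a residual. By Lemma \ref{lem:delete}, each product has norm $O_\prec(\sqrt d\,(1+\sqrt\rho))=O_\prec(\sqrt{n\rho})$. Also $\sum_j\|X_j^{\circ\top}X_j^\circ(v-u)\|^2\le n^2\|\wh\Sigma\|^2\|u-v\|^2$. Hence
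\[
n^{-2}\sum_j\|\psi_j-\wh\xi_j\|^2\prec\rho/L,\qquad\text{while}\qquad n^{-2}\sum_j\|\wh\xi_j\|^2\prec\rho .
\]
So $\tr(B\wh\Omega_\lambda)/n$ is within $O_\prec(L^{-1/2}\rho)$ of $T\equiv n^{-2}\sum_j\wh\xi_j\T B\wh\xi_j$. By Lemma \ref{lem:block}, $\E T=\tr(B\Omega_\lambda)/n+O_\prec(\zeta\rho)$. It remains to show that $T$ is within $O_\prec(L^{-1/2}\rho)$ of a constant.

Define $\xi_j(b)\equiv X_j\T W_j(\e_{[j]}-X_jb)$ and $P(b)\equiv\E[\xi_1(b)\T B\xi_1(b)]$. Split the blocks into groups of between $L$ and $2L$ blocks. Fix a group, and let $v'$ be the estimator computed without it. For $j$ in the group, $v_j-v'$ is independent of $Z_j$, and $\|v_j-v'\|\prec\zeta\sqrt\rho$ by Lemma \ref{lem:delete}. With \eqref{eq:swap} this gives $\|\wh\xi_j-\xi_j(v')\|\prec\zeta\sqrt{Ln\rho}$.

Given $v'$, the variables $\xi_j(v')\T B\xi_j(v')$ are independent over the group, with mean $P(v')$. They are $O_\prec(Ln\rho)$. By (M), the group average of $\wh\xi_j\T B\wh\xi_j$ therefore equals $P(v')+O_\prec(L^{-1/2}Ln\rho)$.

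The function $P$ is a quadratic polynomial. Since $\|X\|^2\prec Ld$, its linear and quadratic coefficients have norm $O_\prec(L^2d)$. By \eqref{eq:xi}, deleting one further block changes $P(v')$ by $O_\prec(L^2d(1+\rho)L/n)$. By (M),
\[
P(v')-\E P(v')\prec\zeta Ld(1+\rho)\prec\zeta Ln\rho .
\]
Summing over the groups and using $NL\le n$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:cv}}\label{app:cv}

(1) For an interval $I$, let $u^I$ be the normalized estimator computed without the observations at distance at most $L$ from $I$. Let
\[
f_i(b)\equiv(\e_i-x_i\T b)^2-\e_i^2-\|b\|_\Sigma^2 .
\]
For nonrandom $b$ and $b'$, the difference $f_i(b)-f_i(b')$ has mean zero and is $O_\prec\big(\|b-b'\|_\Sigma(1+\|b\|_\Sigma+\|b'\|_\Sigma)\big)$. The quantity to be bounded is
\[
\frac1n\sum_if_i(u^{\{i\}})+\frac1n\sum_i\big(\|u^{\{i\}}\|_\Sigma^2-\|u\|_\Sigma^2\big).
\]
By Lemma \ref{lem:delete}, the second term is $O_\prec(\bar\rho\sqrt{L/n})$, and $\sqrt{L/n}\le n^{-5/12}$.

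For the first term, split $\{1,\dots,n\}$ into eight nearly equal intervals, and halve these repeatedly until only singletons remain. For an interval $I$ with parent $I^*$, we have $|I^*|\le3|I|$, and Lemma \ref{lem:delete} gives
\[
\|u^I-u^{I^*}\|_\Sigma\prec\sqrt{\bar\rho\,|I|/n}.
\]
For the eight initial intervals, the same bound holds with $u^{I^*}\equiv0$. Both $u^I$ and $u^{I^*}$ use only data at distance greater than $L\ge\tau$ from $I$. Apply (C), and then Lemma \ref{lem:sums}(a) conditionally on these data. Outside a negligible event, $\sum_{i\in I}\{f_i(u^I)-f_i(u^{I^*})\}$ equals a variable that is
\[
O_\prec\big(|I|\sqrt{\bar\rho/n}\,(1+\sqrt{\bar\rho})\big).
\]
The sum of these expressions over all intervals telescopes to $\sum_if_i(u^{\{i\}})$. There are at most $2n$ intervals, of total length $O(n\log n)$. This proves (1).

(2) Return to the original units and fix a small $\eta>0$. Apply part (1), Theorem \ref{thm:risk} and a union bound. Outside a negligible event, every $\lambda$ on the grid satisfies
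\begin{align*}
\big|\mathrm{CV}(\lambda)-n^{-1}\textstyle\sum_i\e_i^2-\ell(\lambda)\big|&\le\mathcal E(\lambda)\equiv n^\eta\big(\sigma\sqrt{R(\lambda)/n}+n^{-5/12}R(\lambda)\big),\\
|\ell(\lambda)-R(\lambda)|&\le n^\eta\big(\sigma\sqrt{R(\lambda)/n}+n^{-1/12}R(\lambda)\big).
\end{align*}
For large $n$, both right sides are at most $R(\lambda)/8+4n^{2\eta}\sigma^2/n$. Let $\lambda^\circ$ minimize $\ell$ on the grid. Comparing $\wh\lambda$ and $\lambda^\circ$ with the minimizer of $R$ gives
\[
\max\{R(\wh\lambda),R(\lambda^\circ)\}\le2R^*+22\,n^{2\eta}\sigma^2/n .
\]
Since $\mathrm{CV}(\wh\lambda)\le\mathrm{CV}(\lambda^\circ)$, we have $\ell(\wh\lambda)-\ell(\lambda^\circ)\le\mathcal E(\wh\lambda)+\mathcal E(\lambda^\circ)$. Insert the preceding bound and recall that $\eta$ is arbitrary. \qed

\subsection{Proof of Theorem \ref{thm:iso}}\label{app:iso}

We first work in the original units. By uniqueness, $G$ commutes with every signed permutation, so $G=g\I$ and $W=(\I+gK)^{-1}$. The matrix $K$ is unchanged by signed permutations of the covariates. Hence, for any bounded function $\phi$,
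\[
\E[X\T\phi(K)\e]=0,\qquad\nu\,\E[X\T\phi(K)X]=\frac Nk\,\E\tr[K\phi(K)]\;\I .
\]
Taking $\phi(K)=W$ gives $\delta_\lambda=0$, $m=-\lambda g\theta$ and $1/g=\lambda+s_1$. Put $t=\|m\|^2+\tr V$, so that
\[
\mathcal R(\lambda)=\sigma_x^2\,t,\qquad t=g^2\big(\lambda^2\|\theta\|^2+\tr\Omega_\lambda/n\big).
\]
Taking $\phi(K)=KW^2=(W-W^2)/g$ in the trace of \eqref{eq:V} gives $\tr\Omega_\lambda/n=\omega+t(s_1-s_2)/g$. Since $1-g(s_1-s_2)=g(\lambda+s_2)$, solving for $t$ yields \eqref{eq:iso}.

For \eqref{eq:isohat}, pass to the normalized coordinates and use the coupling of Lemma \ref{lem:couple}. Let $I$ be the set of common observations. Then
\[
|\tr(\wh G_I-\wh G)|\le\|\wh G_I\|\,\|\wh G\|\sum_{i\notin I}\|x_i\|^2/n\prec k/L,
\]
and the same holds with $Q$ in place of $\wh G$. Lemma \ref{lem:block} gives $\tr(Q-G)\prec k\zeta$. Since $G\succeq\I$, we obtain $\wh g/g-1\prec1/L$.

In the original units, $\|G\|\prec1$ reads $g\prec(\sigma_x^2+\lambda)^{-1}$. Theorem \ref{thm:omega} with $B=A^{-1}$ therefore gives $\sigma_x^2g^2\tr(\wh\Omega_\lambda-\Omega_\lambda)/n\prec n^{-1/12}\bar\rho$. Combining these bounds with $\mathcal R(\lambda)\prec\bar\rho$ and Theorem \ref{thm:risk}(1) proves \eqref{eq:isohat}. \qed

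\end{document}
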